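\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\calF{\mathcal{F}}
\def\calN{\mathcal{N}}
\def\calY{\mathcal{Y}}
\def\one{\mathbf{1}}

\title{\textbf{Safe Pattern Screening for Submodular Function Minimization:\\ The Cost of the First Deduction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening speeds up Submodular Function Minimization (SFM) by proving, while a solver is still running, that certain elements lie inside or outside the minimizer. We ask how soon anything of this kind can be proved. A \emph{pattern} of width $t$ prescribes the membership of $t$ of the $p$ elements, and the task is to rule out, with certainty, one pattern of the algorithm's own choice. Width one is element screening, and width two covers the implications used by strongly polynomial algorithms. We show that, with polynomially many value queries, this task takes $(p/t)^{\Theta(1)}$ adaptive rounds for all $1\le t\le p/\mathrm{polylog}(p)$. The upper bound does not depend on the range of the function. In particular, $O(p)$ queries suffice when $t$ is any constant fraction of $p$. The lower bound embeds an arbitrary integer-valued SFM instance in a larger function, for which every pattern on every $t$ elements remains possible until the embedded instance is solved. For width one, we show that even guessing the membership of one element takes $\Omega(p/\log p)$ rounds, which is nearly the cost of finding the whole minimizer.
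\end{abstract}

\section{Introduction}

Submodular functions include graph cuts, entropies and matroid ranks. Many problems in learning and combinatorial optimization take the form
\begin{align}
\min_{A\subseteq V}F(A), \tag{SFM}
\end{align}
where $F$ is a submodular function on $p$ elements, accessed through its values. This problem can be solved with $O(p^2\log p)$ queries \cite{jiang,en} and in $O(p\log p)$ adaptive rounds \cite{jiang}. Following \cite{bs,cck}, it was shown in \cite{cgjs} that $\Omega(p/\log p)$ rounds are necessary when the number of queries is polynomial.

Screening tries to learn part of the answer sooner. Zhang, Hong, Ma, Liu and Zhang \cite{iaes} introduced the method IAES, which uses a duality gap to certify that an element is \emph{active} (in the minimizer) or \emph{inactive} (outside it). They observe that easy elements are classified first. They also report that on some datasets an initial stage, in which little is classified, consumes much of the running time. Is there always an easy element, which a better rule would find early? If not, is there always an easy statement about two elements, such as ``if $i$ is active, then so is $j$''? Such implications drive the algorithms of \cite{iff,lsw,dvz,en}. If not, how many elements must the first safe statement mention?

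The lower bounds above do not answer these questions, because a screening rule chooses which elements to talk about. In the hard family of \cite{cgjs}, for instance, the singleton values already reveal the first layer of the minimizer. We know of no earlier lower bound on the number of rounds needed to find one safe element or implication in SFM.

In this paper, we determine the cost of a safe statement about $t$ elements, up to the value of an exponent. Our results are as follows.
\begin{itemize}
\item For $t\ge2$, such a statement can be found in $O((p/t)^6)$ rounds with $O(p\,(p/t)^8)$ queries, whatever the range of $F$ (Theorem \ref{thm:upper}).
\item With polynomially many queries, $\Omega((p/t)^{1/72}/\log p)$ rounds are necessary, even for polynomially bounded integer values (Theorem \ref{thm:embed} and Corollary \ref{cor:lower}). This is our main result. It implies that $p^{o(1)}$ rounds cannot guarantee a safe statement about even $p^{0.99}$ elements.
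\item For $t=1$, the lower bound rises to $\Omega(p/\log p)$ and tolerates errors. Moreover, for integer-valued functions, classifying one element needs as many queries as SFM on $\Omega(p)$ elements, up to factors logarithmic in the size and the range (Theorem \ref{thm:element}).
\end{itemize}
Thus the polynomial round lower bound of \cite{cck} extends, with a smaller exponent, from finding the minimizer to excluding one large subcube. The bound of \cite{cgjs} extends to guessing one freely chosen coordinate. These are worst-case results, and they are compatible with the speedups measured in \cite{iaes}. All proofs are in the appendix.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $A+j=A\cup\{j\}$, $A-j=A\setminus\{j\}$, and $A\triangle B$ for the symmetric difference. The marginal of $j\notin A$ is $F(j\mid A)=F(A+j)-F(A)$. The indicator of a condition is $\one[\cdot]$, and $\log$ has base two. The class $\calF(n,M)$ consists of the integer-valued submodular functions on $[n]$ with $|F|\le M$, where $n\ge2$ and $M\ge1$ are integers. We do not assume $F(\emptyset)=0$.

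\section{Basics and Motivations}

This section fixes the model, defines pattern screening, and states the two known lower bounds that we use.

A function $F:2^V\to\R$ is submodular if and only if all its \emph{second differences}
\[
F(A+i+j)-F(A+i)-F(A+j)+F(A),\qquad i\ne j,\quad i,j\notin A,
\]
are nonpositive. Its minimizers are then closed under union and intersection, so there is a unique minimal one \cite{fujishige}. A \emph{$(Q,T)$-algorithm} is a randomized algorithm that makes at most $Q$ value queries in at most $T$ rounds on every input. The queries of a round may depend only on the random bits and the answers from earlier rounds. One greedy computation, which is the basic step of the solvers in \cite{iaes}, takes one round and $p+1$ queries.

\begin{definition}\textup{[Pattern]}
A pattern is a pair $(J_1,J_0)$ of disjoint subsets of $V$. Its width is $|J_1|+|J_0|$. A set $A$ matches it if $J_1\subseteq A\subseteq V\setminus J_0$. We write $\mu(J_1,J_0)$ for the minimum of $F$ over the matching sets.
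\end{definition}

\begin{definition}\textup{[Safe Rule]}
A safe $t$-rule is an algorithm with the following behavior on every submodular function that has a unique minimizer $A^*$. For every outcome of its random bits, it either abstains or returns a pattern of width at most $t$ that $A^*$ does not match. It abstains with probability at most $1/2$.
\end{definition}

Returning $(\emptyset,\{j\})$ says that $j$ is active, and returning $(\{j\},\emptyset)$ says that it is inactive. Returning $(\{i\},\{j\})$ says that $i\in A^*$ implies $j\in A^*$. Every nontrivial statement about the membership of $t$ elements excludes some pattern on them, so a safe $t$-rule makes the weakest statement of this kind. The uniqueness assumption keeps ties from being the source of hardness. Certainty is essential for $t\ge2$, since a random pattern of width $t$ is matched with probability only $2^{-t}$.

\begin{theorem}\label{thm:cck}\textup{[Theorem 1 in \cite{cck}]}
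Let $1\le c\le\sqrt n$. A randomized algorithm that makes at most $n^c$ queries per round and minimizes every function in $\calF(n,n)$ with probability at least $2/3$ needs $\Omega((n/(c\log n))^{1/3})$ rounds.
\end{theorem}

\begin{theorem}\label{thm:cgjs}\textup{[Theorem 1.2 and Section 3 in \cite{cgjs}]}
For every constant $c\ge2$ and every large $n$, there is a finite family of rational-valued submodular functions on $[n]$, all with minimum value $0$, such that minimizing them with high probability, using at most $n^c$ queries per round, takes $\Omega(n/\log n)$ rounds.
\end{theorem}

\section{The Proposed Pattern Screening Method}

A pattern can be screened once a lower bound on $\mu(J_1,J_0)$ exceeds a known value of $F$. We first show that $\mu$ is cheap to estimate after a small random sample of elements has been fixed. We then show that fixing a few more elements raises $\mu$ by a detectable amount. The method never needs to estimate the unconstrained minimum.

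\subsection{Optimum Estimation}

For a pattern $(I_1,I_0)$, the total range of the remaining marginals is
\[
\Lambda(I_1,I_0)=\sum_{j\notin I_1\cup I_0}\Big(F(j\mid I_1)-F\big(j\mid V\setminus(I_0+j)\big)\Big).
\]
By submodularity, the summands are nonnegative, and $\Lambda$ does not increase when $I_1$ or $I_0$ grows. The next lemma is the standard guarantee of the subgradient method with coordinatewise step sizes \cite{bach,zinkevich}.

\begin{lemma}\label{lem:bracket}
With $O(pN)$ queries in $N+1$ rounds, one can compute a number $\underline\mu\le\mu(I_1,I_0)$ and evaluate a set $\hat A$ matching $(I_1,I_0)$ such that $F(\hat A)\le\underline\mu+\Lambda(I_1,I_0)/\sqrt N$.
\end{lemma}

We measure the scale of $F$ by
\[
\kappa=\max_{A\subseteq V}\chi(A),\qquad \chi(A)=F(A)+F(V\setminus A)-F(\emptyset)-F(V).
\]
The algorithm does not need to know $\kappa$. Given an integer $r\ge3$, draw independent uniform numbers $\xi_j\in[0,1]$ and put
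\begin{align}
I_1=\{j:\xi_j\le 1/r\},\qquad B=\{j:\xi_j\le1/2\},\qquad I_0=\{j:\xi_j>1-1/r\}. \label{eq:sample}
\end{align}

\begin{lemma}\label{lem:sample}
The sets in \eqref{eq:sample} have the following properties.

\textup{(i):} $\E\,\Lambda(I_1,I_0)\le r\kappa$.

\textup{(ii):} With probability at least $1/6$, we have $F(B)\ge\min\{F(\emptyset),F(V)\}+\kappa/8$.
\end{lemma}

Both parts draw on submodular \emph{maximization}. An estimate like (i) is used to start the parallel double greedy algorithm \cite{env}, and (ii) follows from the random set bound of \cite{fmv}.

\subsection{The Screening Rule}

The following lemma is a block version of the uncrossing argument by which implications are found in \cite{iff,dvz}.

\begin{lemma}\label{lem:split}
Let $B$ match $(I_1,I_0)$, and let $B\setminus I_1=B_1\cup\dots\cup B_r$ and $V\setminus(B\cup I_0)=B'_1\cup\dots\cup B'_r$. Then
\[
\max_{a,b}\mu(I_1\cup B_a,\,I_0\cup B'_b)\ \ge\ \mu(I_1,I_0)+\frac{F(B)-\mu(I_1,I_0)}{r^2}.
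\]
\end{lemma}

\begin{algorithm}[htb]
\caption{Pattern Screening}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a width $2\le t\le p$. Set $r=\lceil98p/t\rceil$ and $N=(400r^3)^2$.
\STATE Evaluate $F$ at $\emptyset$, $V$, the singletons and their complements.
\STATE If some $F(j\mid\emptyset)<0$, return $(\emptyset,\{j\})$. If some $F(j\mid V-j)>0$, return $(\{j\},\emptyset)$.
\STATE Draw $I_1,B,I_0$ as in \eqref{eq:sample}.
\STATE Partition $B\setminus I_1$ into $B_1,\dots,B_r$ and $V\setminus(B\cup I_0)$ into $B'_1,\dots,B'_r$, each as evenly as possible. Parts may be empty.
\STATE Apply Lemma \ref{lem:bracket} in parallel to $(I_1,I_0)$ and to all patterns $(I_1\cup B_a,I_0\cup B'_b)$.
\STATE Return one of these patterns whose width is at most $t$ and whose bound $\underline\mu$ exceeds the smallest value of $F$ seen so far. If there is none, abstain.
\end{algorithmic}
\end{algorithm}

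\begin{theorem}\label{thm:upper}
For $2\le t\le p$, nine independent parallel runs of Algorithm \ref{alg} form a safe $t$-rule. It uses $O((p/t)^6)$ rounds, $O(p\,(p/t)^8)$ queries and polynomially many arithmetic operations.
\end{theorem}

\begin{remark}
For any fixed $\gamma>0$, a pattern of width at most $\gamma p$ is thus screened with $O(p)$ queries in $O(1)$ rounds. For small $t$, it is cheaper to solve SFM outright.
\end{remark}

\section{The Limits of Pattern Screening}

We build the hard functions in two steps. Section \ref{sec:block} turns an SFM instance into a small block in which each single element can still be active or inactive. The block has many easy implications. Section \ref{sec:pools} joins many blocks so that all statements about few elements become unsafe. Section \ref{sec:lower} derives the lower bounds.

\subsection{Hiding Each Element}\label{sec:block}

Let $F\in\calF(n,M)$ have minimal minimizer $X$. Since $\emptyset$ and $[n]$ can be evaluated directly, we assume that $X$ is neither of them. Put $\bar M=8n^2M$ and
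\[
H(S)=2(n^2+1)F(S)+2|S|(2n-|S|).
\]
For an odd integer $\lambda$, define $R_\lambda(\emptyset)=0$, $R_\lambda([n])=1$, and $R_\lambda(S)=H(S)-\lambda$ for all other $S$. This is a variant of the enlargement used in \cite{fujishige,dvz}. We call $\lambda$ \emph{admissible} if $-2(n^2+1)M-1\le\lambda<\min\{H(\emptyset),H([n])\}$.

Among the functions $R\in\calF(n,\bar M)$ with $R(\emptyset)=0$ and $R([n])=1$, let $\calN$ contain those that are positive on all nonempty sets. Let $\calY$ contain those that have a unique minimizer and a negative minimum.

\begin{lemma}\label{lem:threshold}
The function $H$ has the unique minimizer $X$, and the following hold.

\textup{(i):} For admissible $\lambda$, we have $R_\lambda\in\calN$ if $\lambda<H(X)$, and $R_\lambda\in\calY$ if $\lambda>H(X)$.

\textup{(ii):} The number $\lambda^*=H(X)+1$ is admissible. Changing the single value $R_{\lambda^*}(X)$ from $-1$ to $1$ gives a function $R'\in\calN$.
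\end{lemma}

Extend each $R\in\calN\cup\calY$ to one more element $o$ by
\[
R^+(S)=R(S-o)+\one[o\in S]\,\big((\bar M+2)\,\one[S\ne[n]+o]-1\big).
\]
For even $k$, a \emph{block} has ground set $E=\{o\}\cup E_1\cup\dots\cup E_k$, where the $E_a$ are disjoint copies of $[n]$. Given functions $R_1,\dots,R_k\in\calN\cup\calY$ on these copies, let
\begin{align}
\Phi(A)=\sum_{a\le k/2}R_a^+\big((E_a+o)\cap A\big)+\sum_{a>k/2}R_a^+\big((E_a+o)\setminus A\big). \label{eq:block}
\end{align}

\begin{lemma}\label{lem:block}
The function $\Phi$ is submodular. If $R_i\in\calY$ and $R_a\in\calN$ for all $a\ne i$, then $\Phi$ has a unique minimizer. In that case, the elements of $E\setminus E_i$ are all inactive if $i\le k/2$, and all active if $i>k/2$.
\end{lemma}

\subsection{Hiding Each Pattern}\label{sec:pools}

To impose a pattern on a function with marginals of size $L$, we need forces of size $L$ on its elements. Adding them as modular terms would expose them to the first queries. We transmit them through two pools of auxiliary elements instead. The hidden minimizer switches on a small hidden part of each pool, and these parts switch on the forces.

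Let $L,m\ge1$ be integers, and set
\[
K=6L,\qquad \eta=\frac1{200},\qquad \delta=\frac{\eta}{4K},\qquad \rho=\frac{\delta^2}{4}.
\]
Let $h(s)$ equal $0$ for $s\le\delta$, $(s-\delta)^2/(2\delta)$ for $\delta\le s\le2\delta$, and $s-3\delta/2$ for $s\ge2\delta$. Then
\begin{align}
0\le h'\le1,\qquad h'\text{ is }(1/\delta)\text{-Lipschitz},\qquad \max\{s-2\delta,0\}\le h(s)\le\max\{s,0\}. \label{eq:h}
\end{align}

The ground set $V$ is the disjoint union of a \emph{core} $C$ with $|C|=m$ and two \emph{pools} $U_1,U_0$ with $m\le|U_b|\le2m$. Fix a function $\Psi$ on the core, a set $P\subseteq C$, a pattern $(J_1,J_0)$ in $V$, and sets $Z_b\subseteq U_b$. Write $P_1=P$ and $P_0=C\setminus P$. For $b\in\{0,1\}$, $Y\subseteq U_b$ and $S\subseteq C$, define
\begin{align*}
\alpha_b(S)&=\frac{|S|-4|S\cap P_b|}{m},\qquad\qquad \beta_b(Y)=\frac{|Y\cap Z_b|/\rho-|Y|}{m},\\
\Gamma^\circ(Y,S)&=\frac{K|Y||S|-\eta|Y|^2-\eta|S|^2}{m}-\eta|Y|,\\
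\Gamma_b(Y,S)&=\Gamma^\circ(Y,S)-K\,|Y\cap Z_b|\,h(\alpha_b(S))+K\,|S\cap J_b|\,h(\beta_b(Y)).
\end{align*}
The function on $V$ is
\begin{align}
G(A)=\Psi(A\cap C)+\Gamma_1(U_1\cap A,\ C\setminus A)+\Gamma_0(U_0\setminus A,\ C\cap A). \label{eq:G}
\end{align}

\begin{lemma}\label{lem:force}
Assume the following.

\textup{(a):} $\Psi$ is submodular with marginals in $[-L,L]$, and $\Psi(S)\ge\Psi(P)+|S\triangle P|$ for all $S\subseteq C$.

\textup{(b):} $|P_b|\ge m/5$ and $\rho m/2\le|Z_b|\le3\rho m$ for $b=0,1$.

\textup{(c):} The pattern has width at most $t\le\delta^6m/2$, and $J_b\cap U_b\subseteq Z_b\subseteq U_b\setminus J_{1-b}$ for $b=0,1$.

\noindent Then $G$ is submodular, and every minimizer of $G$ matches $(J_1,J_0)$.
\end{lemma}

When $P,Z_1,Z_0$ are random, the terms containing $h$ vanish on a fixed query with high probability, so the query does not see the pattern. Hiding a random set by flattening a function on balanced queries is due to \cite{fmv,sf}, and restoring submodularity by smoothing and a small quadratic term follows \cite{vondrak}. The new ingredient is the two-stage transmission through the pools, which can impose any pattern of small enough width, including one on the pools themselves.

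\subsection{The Lower Bounds}\label{sec:lower}

We now take the core to be a disjoint union of blocks.

\begin{theorem}\label{thm:embed}
There is an absolute constant $c_0$ such that the following hold whenever $t,Q\ge1$ and $p\ge c_0(n^3M)^6(t+\log 2Q)$.

\textup{(i):} Let $F,X,\lambda^*$ be as in Section \ref{sec:block}. There is a submodular function $G^\circ$ on $p$ elements, with a unique minimizer, each value of which is computed from $\lambda^*$ and at most $p$ nonadaptive queries to $F$. For any $Q$ sets whose evaluation does not query $F(X)$, and any pattern of width at most $t$, some submodular function agrees with $G^\circ$ on these sets and has a unique minimizer, which matches the pattern. All these functions have integer values bounded by $p^{O(1)}$ in absolute value.

\textup{(ii):} A safe $t$-rule on $p$ elements that is a $(Q,T)$-algorithm yields an $(O(p^2Q),T)$-algorithm that minimizes every function in $\calF(n,M)$ with probability at least $3/4$.
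\end{theorem}

\begin{corollary}\label{cor:lower}
For $1\le t\le p$, a safe $t$-rule with $p^{O(1)}$ queries needs $\Omega((p/t)^{1/72}/\log p)$ rounds, even if it only has to work for polynomially bounded integer-valued functions.
\end{corollary}

Together with Theorem \ref{thm:upper}, and with \cite{jiang} for $t=1$, this shows that the number of rounds is $(p/t)^{\Theta(1)}$ throughout the range $1\le t\le p/\log^{144}p$.

\begin{remark}
IAES encloses the optimum $\mathbf w^*$ of a proximal problem in a safe region. When $A^*$ is unique, $\mathbf w^*$ is positive on $A^*$ and negative elsewhere \cite{bach,iaes}. So in the situation of Theorem \ref{thm:embed}\textup{(i)}, every safe region derived from the queries meets all $2^t$ open orthants when it is projected onto any $t$ coordinates.
\end{remark}

For single elements, one block suffices, and the reduction loses only a constant factor in size. The proof treats a screening algorithm as a device that chooses among several instances, an idea from the theory of P-selective sets \cite{selman,ko}.

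\begin{theorem}\label{thm:element}
Suppose that a $(Q,T)$-algorithm, on every submodular function on $p$ elements with a unique minimizer, names an element and states its membership correctly with probability at least $2/3$.

\textup{(i):} For $n\le(p-1)/12$ and $\ell=\log(4nM)$, every function in $\calF(n,M)$ can be minimized with probability at least $2/3$ using $O(Q\,\ell\log\ell)$ queries.

\textup{(ii):} If $Q=p^{O(1)}$, then $T=\Omega(p/\log p)$.
\end{theorem}

\begin{remark}
A safe $1$-rule satisfies the hypothesis if it tosses a coin instead of abstaining. Hence IAES, with any solver based on greedy computations, needs $\Omega(p/\log p)$ of them in the worst case before it screens its first element. Part \textup{(i)} uses the minimax theorem and bounds only queries, not running time.
\end{remark}

\section{Conclusion}

We asked how soon a screening rule for SFM can make its first safe deduction. For $t\le p/\mathrm{polylog}(p)$, a deduction about $t$ elements takes $(p/t)^{\Theta(1)}$ rounds, and a deduction about one element is nearly as costly as the whole problem. We have not optimized the exponents $1/72$ and $6$, and the exact dependence on $p/t$ remains open. It would also be useful to identify conditions on natural instances that guarantee early screening.

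\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:bracket}}

Let $\hat F(A)=F(I_1\cup A)-F(I_1)$ on $\hat V=V\setminus(I_1\cup I_0)$, and let $\hat f$ be its Lov\'asz extension. We use the following standard facts \cite{bach,fujishige}. For $x\in[0,1]^{\hat V}$, the greedy algorithm evaluates $\hat F$ on one maximal chain and returns a base $s$ with $\langle s,x\rangle=\hat f(x)$. The value $\hat f(x)$ is a convex combination of the values on this chain. Every base satisfies $\sum_{j\in A}s_j\le\hat F(A)$ for all $A$, and
\[
l_j:=F\big(j\mid V\setminus(I_0+j)\big)\ \le\ s_j\ \le\ u_j:=F(j\mid I_1).
\]

Compute all $l_j,u_j$ in one round. Then generate points $x^1,\dots,x^N$ and their greedy bases $s^1,\dots,s^N$ as follows. If $l_j\ge0$, keep $x_j=0$. Otherwise, if $u_j\le0$, keep $x_j=1$. In the remaining case $|s_j|\le u_j-l_j$. Start from $x_j^1=0$, and let $x_j^{i+1}$ be the projection of $x_j^i-\gamma_js_j^i$ onto $[0,1]$, where $\gamma_j=1/((u_j-l_j)\sqrt N)$. For $y\in[0,1]$,
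\[
2\gamma_js^i_j(x^i_j-y)\le(x^i_j-y)^2-(x^{i+1}_j-y)^2+\gamma_j^2(u_j-l_j)^2.
\]
Summing gives $\sum_is^i_j(x^i_j-y)\le(u_j-l_j)\sqrt N$. This also holds for the constant coordinates, where every summand is nonpositive. With $\bar s=\frac1N\sum_is^i$, we obtain
\[
\frac1N\sum_i\hat f(x^i)\le\sum_j\min\{\bar s_j,0\}+\frac{\Lambda(I_1,I_0)}{\sqrt N}.
\]
Take $\underline\mu=F(I_1)+\sum_j\min\{\bar s_j,0\}$, and let $\hat A$ be the union of $I_1$ with the best set on the $N$ chains. \qed

\subsection{Proof of Lemma \ref{lem:sample}}

(i) Let $A_\tau=\{j:\xi_j\le\tau\}$ and $\varphi(\tau)=\E F(A_\tau)$. The derivative $\varphi'(\tau)=\sum_j\E F(j\mid A_\tau-j)$ is nonincreasing, so $\varphi$ is concave. The event $j\notin I_1\cup I_0$ has probability $1-2/r$ and depends only on $\xi_j$. On this event, $I_1=A_{1/r}-j$ and $V\setminus(I_0+j)=A_{1-1/r}-j$. Therefore
\begin{align*}
\E\,\Lambda(I_1,I_0)&=(1-2/r)\big(\varphi'(1/r)-\varphi'(1-1/r)\big)\\
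&\le r\big(\varphi(1/r)-\varphi(0)+\varphi(1-1/r)-\varphi(1)\big)=r\,\E\chi(A_{1/r})\le r\kappa.
\end{align*}

(ii) The function $\chi$ is nonnegative, symmetric and submodular. For such a function, a uniformly random set has expected value at least half the maximum \cite{fmv}. Thus $\E\chi(B)\ge\kappa/2$. Since $\chi\le\kappa$, we have $\chi(B)\ge\kappa/4$ with probability at least $1/3$. In that event, one of $F(B)$ and $F(V\setminus B)$ is at least $(F(\emptyset)+F(V))/2+\kappa/8$. The claim follows because $B$ and $V\setminus B$ have the same distribution. \qed

\subsection{Proof of Lemma \ref{lem:split}}

On the sets matching $(I_1,I_0)$, the function $D(A)=F(A)-\mu(I_1,I_0)$ is nonnegative and submodular. Hence both $D(A\cup A')$ and $D(A\cap A')$ are at most $D(A)+D(A')$. Let $A_{ab}$ attain $\mu(I_1\cup B_a,I_0\cup B'_b)$. Then $I_1\cup B_a\subseteq\bigcap_bA_{ab}\subseteq B$, so $B=\bigcup_a\bigcap_bA_{ab}$. It follows that $D(B)\le\sum_{a,b}D(A_{ab})$, and some summand is at least $D(B)/r^2$. \qed

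\subsection{Proof of Theorem \ref{thm:upper}}

In step 3, all marginals of $j$ have the same strict sign, so the output is safe. In step 7, every set matching the output is worse than a known set, so this output is safe too. The resource bounds follow from the $r^2+1$ parallel uses of Lemma \ref{lem:bracket}.

It remains to bound the probability of abstaining. If $\kappa=0$, then $F(A)=F(\emptyset)+F(V)-F(V\setminus A)$ is also supermodular, hence modular. Its minimizer is unique, so its marginals are nonzero and step 3 returns.

Let $\kappa>0$, and suppose that step 3 does not return. By Lemma \ref{lem:sample} and Markov's inequality, with probability at least $1/6-1/24-1/24=1/12$ we have
\[
F(B)\ge\min\{F(\emptyset),F(V)\}+\kappa/8,\qquad\Lambda(I_1,I_0)\le24r\kappa,\qquad|I_1\cup I_0|\le48p/r.
\]
Assume these inequalities. Every pattern in step 6 has width strictly less than $49p/r+2\le t/2+2\le t+1$, hence at most $t$. Every use of Lemma \ref{lem:bracket} has error at most $\epsilon:=24r\kappa/\sqrt N<\kappa/(16r^2)$.

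Put $\nu=\min\{\mu(I_1,I_0),F(\emptyset),F(V)\}$. The smallest value seen is at most $\nu+\epsilon$. By Lemma \ref{lem:split} and $\mu(I_1,I_0)\ge\nu$, some pattern in step 6 has
\[
\mu\ge\nu+\frac{F(B)-\nu}{r^2}\ge\nu+\frac{\kappa}{8r^2}>\nu+2\epsilon.
\]
Its bound $\underline\mu\ge\mu-\epsilon$ exceeds $\nu+\epsilon$, so step 7 returns a pattern. Nine runs all abstain with probability at most $(11/12)^9<1/2$. \qed

\subsection{Proof of Lemma \ref{lem:threshold}}

The term $2|S|(2n-|S|)$ is strictly increasing in $|S|$, lies in $[0,2n^2]$, and has all second differences equal to $-4$. Thus $H$ is even-valued, has second differences at most $-4$, and has the unique minimizer $X$.

For admissible $\lambda$, the function $R_\lambda$ arises from $H-\lambda$ by weakly lowering its values at $\emptyset$ and $[n]$. These values occur in second differences only with a positive sign, so the second differences remain at most $-4$. Also, $|R_\lambda|\le4(n^2+1)M+2n^2+1\le\bar M$. Part (i) follows.

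Every $S\ne X$ has $H(S)\ge H(X)+2$. Hence $\lambda^*$ is admissible, and $R'$ is positive on nonempty sets. Changing one value by $2$ changes each second difference by at most $2$, so $R'$ is submodular. \qed

\subsection{Proof of Lemma \ref{lem:block}}

Consider $\one[o\in S]\,\one[S\ne[n]+o]$. On subsets of $[n]$, the indicator of being a proper subset is nonincreasing and submodular. The first property makes the second differences involving $o$ nonpositive, and the second does so for the others. Hence $R^+$ is submodular. Complementing the argument and taking sums preserve submodularity, so $\Phi$ is submodular.

On sets containing $o$, the function $R^+$ is $0$ at $[n]+o$ and at least $1$ elsewhere. On the other sets it equals $R$. So for $R\in\calN$, the minimizers of $R^+$ are exactly $\emptyset$ and $[n]+o$. For $R\in\calY$, its unique minimizer is that of $R$, which omits $o$.

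There is now exactly one way to minimize all summands of \eqref{eq:block} together. Summand $i$ determines $A\cap E_i$, and it requires $o\notin A$ if $i\le k/2$ and $o\in A$ otherwise. Each other summand requires all elements of its copy to have the same membership as $o$. \qed

\subsection{Proof of Lemma \ref{lem:force}}

\textbf{Submodularity.} In each of the last two terms of \eqref{eq:G}, one argument grows with $A$ and the other shrinks. It therefore suffices to show that the second differences of $\Gamma_b(Y,S)$ are nonpositive within $Y$, nonpositive within $S$, and nonnegative across $Y$ and $S$. By \eqref{eq:h},
\[
|h(s+x+y)-h(s+x)-h(s+y)+h(s)|\le|x||y|/\delta\qquad\text{for all real }s,x,y.
\]

Adding an element to $S$ changes $\alpha_b$ by $1/m$ or $-3/m$. So a second difference within $S$ is at most
\[
-\frac{2\eta}m+K\cdot3\rho m\cdot\frac9{\delta m^2}=-\frac{2\eta}m+\frac{27\eta}{16m}<0.
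\]
Adding an element to $Y$ changes $\beta_b$ by at most $1/(\rho m)$ in absolute value. So a second difference within $Y$ is at most
\[
-\frac{2\eta}m+\frac{Kt}{\delta\rho^2m^2}\le-\frac{2\eta}m+\frac{8K\delta}m=0.
\]
The second difference for adding $j$ to $Y$ and $e$ to $S$ equals
\[
\frac Km-K\,\one[j\in Z_b]\big(h(\alpha_b(S+e))-h(\alpha_b(S))\big)+K\,\one[e\in J_b]\big(h(\beta_b(Y+j))-h(\beta_b(Y))\big).
\]
If $j\in Z_b$, the second term is at least $-K/m$, and the third is nonnegative because $\beta_b$ increases. If $j\notin Z_b$, the second term vanishes, and the third is at least $-K/m$. In both cases the sum is nonnegative.

\medskip
\textbf{Minimizers.} Let $A$ minimize $G$, and let $(Y_b,S_b)$ be the arguments of $\Gamma_b$ in \eqref{eq:G}. Put
\[
d=|(A\cap C)\triangle P|=|S_1\cap P_1|+|S_0\cap P_0|.
\]

\emph{Step 1: $|S_b|\ge m/10$.} Since $0\le h(\alpha_b(S))\le|S|/m$, the terms of $\Gamma_b$ with a factor $K$ have a nonnegative sum. Using $|Y|\le2m$ and $|S|\le m$, we get $\Gamma_b\ge-7\eta m$. Thus $G(A)\ge\Psi(P)+d-14\eta m$. On the other hand, $\Gamma_b(\emptyset,S)\le0$, so $G(P\cup U_0)\le\Psi(P)$. Hence $d\le14\eta m\le m/10$, and $|S_b|\ge|P_{1-b}|-d\ge m/10$.

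\emph{Step 2: $Y_b\subseteq Z_b$.} Removing an element $j\in Y_b\setminus Z_b$ from $Y_b$ would decrease $G$ by at least
\[
\frac{K|S_b|}m-5\eta-\frac{Kt}m\ge\frac K{10}-5\eta-\frac{K\delta^6}2>0.
\]
So there is no such element. In particular, $|Y_b|\le3\rho m$.

\emph{Step 3: $d\le4Kt$.} Keep $Y_b$ fixed. For any $S$, toggling one core element $e$ changes $\Gamma_b(Y_b,S)$, apart from its last term, by at most
\begin{align}
\frac{K|Y_b|}m+2\eta+\frac{3K|Y_b|}m\le12K\rho+2\eta\le3\eta \label{eq:toggle}
\end{align}
in absolute value. The last term changes only if $e\in J_b$, and then by $Kh(\beta_b(Y_b))\le3K$. Replacing $A\cap C$ by $P$ therefore changes $G$ by at most $-d+6\eta d+3Kt$. This quantity must be nonnegative, so $d\le4Kt$.

\emph{Step 4: $Y_b=Z_b$.} By \eqref{eq:h} and Step 3, we have $h(\alpha_b(S_b))\ge|S_b|/m-16Kt/m-2\delta$. Adding an element $j\in Z_b\setminus Y_b$ to $Y_b$ would change $G$ by at most
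\[
\frac{K|S_b|}m-\eta-Kh(\alpha_b(S_b))+\frac{Kt}{\rho m}
\le K\big(2\delta+8K\delta^6+2\delta^4\big)-\eta\le3K\delta-\eta<0.
\]
Hence $Y_b=Z_b$. By (c), the set $A$ matches the pattern on both pools.

\emph{Step 5: $S_b\cap J_b=\emptyset$.} Now $\beta_b(Y_b)\ge(1-\rho)/2$, so $h(\beta_b(Y_b))\ge1/3$. Suppose that $e\in S_b\cap J_b$, and toggle $e$. The last term of $\Gamma_b$ falls by at least $K/3=2L$. The last term of $\Gamma_{1-b}$ is unchanged, since $e\notin J_{1-b}$. By (a) and \eqref{eq:toggle}, all other terms together rise by at most $L+6\eta<2L$. This contradicts minimality. So $A$ matches the pattern on the core as well. \qed

\subsection{Proof of Theorem \ref{thm:embed}}

(i) Let $n'=4n+1$ and $L=n'(8\bar M+5)$, so that $1/\delta=4800L=O(n^3M)$. Let $m$ be the largest multiple of $n'$ with $3m\le p$. If $c_0$ is large enough, then
\begin{align}
m\ge p/4,\qquad t\le\delta^6m/2,\qquad 12Q\exp(-\delta^6m/64)<1. \label{eq:size}
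\end{align}
Take $|C|=|U_1|=m$ and $|U_0|=p-2m\in[m,2m]$. Divide the core into $m/n'$ blocks with $k=4$.

\textbf{The reference function.} Let $\Psi^\circ$ be $n'$ times the sum of the block functions \eqref{eq:block}, with $R_{\lambda^*}$ in every copy. Replace $\Psi$ by $\Psi^\circ$ and both $\Gamma_b$ by $\Gamma^\circ$ in \eqref{eq:G}. The result is submodular, by Lemma \ref{lem:block} and the signs of the second differences of $\Gamma^\circ$. To obtain $G^\circ$, apply to it the operation
\begin{align}
G(A)\ \longmapsto\ (p+1)\frac{2m^2}{\delta}\,G(A)+|A|. \label{eq:tie}
\end{align}
The numbers $1/\delta$, $1/\rho$ and $\eta/\delta$ are integers. So for integer-valued $\Psi$, every term of \eqref{eq:G} is an integer multiple of $\delta/(2m^2)$. Operation \eqref{eq:tie} thus gives integer values, preserves submodularity, and makes the minimal minimizer the unique one. A value of $G^\circ$ needs at most one query to $F$ per copy, at a set determined by the argument.

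\textbf{The alternative function.} Fix the $Q$ sets and the pattern. In each block, independently, choose one of the four copies uniformly at random. Keep $R_{\lambda^*}$ there, and put $R'$ in the other three. Let $\Psi$ be $n'$ times the sum of these block functions. By Lemmas \ref{lem:threshold} and \ref{lem:block}, each block function has a unique minimizer. Let $P$ be the union of these minimizers.

Each block has $n'$ elements and integer values in $[-1,8\bar M+4]$, so condition (a) of Lemma \ref{lem:force} holds. Each element of a block lies outside at least one of $E_1,E_2$ and at least one of $E_3,E_4$. By Lemma \ref{lem:block}, it belongs to each of $P_1$ and $P_0$ with probability at least $1/4$.

Let $Z_b^\circ$ contain each element of $U_b$ independently with probability $\rho$. Put $Z_b=(Z_b^\circ\cup(J_b\cap U_b))\setminus J_{1-b}$. Then condition (c) holds.

For a fixed $S\subseteq C$, the size $|S\cap P_b|$ is a sum of $m/n'$ independent variables in $[0,n']$, and its mean is at least $|S|/4$. Hoeffding's inequality and $n'\le1/\delta$ give
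\[
\Pr[\alpha_b(S)>\delta]\le\exp\big(-\delta^2m/(8n')\big)\le\exp(-\delta^6m/64).
\]
The sets $Z_b$ and $Z_b^\circ$ differ in at most $t\le\rho\delta m/2$ elements. For a fixed $Y\subseteq U_b$, Hoeffding's inequality therefore gives
\[
\Pr[|\beta_b(Y)|>\delta]\le\Pr\Big[\big||Y\cap Z_b^\circ|-\rho|Y|\big|>\rho\delta m/2\Big]\le2\exp(-\rho^2\delta^2m/4)=2\exp(-\delta^6m/64).
\]
For both values of $b$, apply these bounds to the $Q$ pairs $(Y,S)$ arising from the given sets, and to the pair $(U_b,C)$. The total failure probability is at most $6(Q+1)\exp(-\delta^6m/64)$, which is less than one by \eqref{eq:size}. Fix an outcome with no failure.

The inequalities $\alpha_b(C)\le\delta$ and $|\beta_b(U_b)|\le\delta$ imply condition (b). By Lemma \ref{lem:force}, the function $G$ is submodular and all its minimizers match the pattern. On the $Q$ given sets, all terms containing $h$ vanish. On these sets we also have $\Psi=\Psi^\circ$, because $R'$ and $R_{\lambda^*}$ differ only at $X$. Applying \eqref{eq:tie} to $G$ gives the required function. All values are $p^{O(1)}$, since $L$, $K$ and $1/\delta$ are at most $p$.

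(ii) There are $O(n^2M)=O(p)$ possible values of $\lambda^*$. For each of them, simulate the rule twice on the corresponding function $G^\circ$. Run all simulations in parallel, and evaluate $F(\emptyset)$ and $F([n])$ in the first round. Return the best set at which $F$ was evaluated. This takes $T$ rounds and $O(p^2Q)$ queries.

If $X\in\{\emptyset,[n]\}$, the output is optimal. Otherwise, consider a simulation with the correct $\lambda^*$. The function $G^\circ$ is a valid input, so the rule returns a pattern with probability at least $1/2$. Suppose that it does so without causing a query to $F(X)$. By (i), there is another valid input that gives the same answers and whose minimizer matches this pattern. With the same random bits, the rule returns the same pattern on that input, contradicting safety. Hence each of the two simulations queries $F(X)$ with probability at least $1/2$, independently. \qed

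\subsection{Proof of Corollary \ref{cor:lower}}

A safe rule needs $T\ge1$, because every pattern is matched by the unique minimizer of some modular function. Let $Q'=p^{O(1)}$, with $Q'\ge p$, bound the number of queries in Theorem \ref{thm:embed}(ii). Let $n\ge0$ be the largest integer with $c_0n^{24}(t+\log2Q)\le p$. Then $p/t=O((n+1)^{24}\log p)$.

If $n\le\max\{1,(\log Q')^2\}$, then $p/t=O(\log^{49}p)$, and the claim follows from $T\ge1$. Otherwise, $c=\log Q'/\log n$ lies in $[1,\sqrt n]$. Theorem \ref{thm:embed}(ii) with $M=n$ and Theorem \ref{thm:cck} give
\[
T=\Omega\big((n/\log Q')^{1/3}\big)=\Omega\big((p/t)^{1/72}/\log^{25/72}p\big).
\]
The argument uses the guarantees of the rule only on the functions of Theorem \ref{thm:embed}(i), which have polynomially bounded integer values. \qed

\subsection{Proof of Theorem \ref{thm:element}}

\textbf{A test for $\calY$ against $\calN$.} Use one block with $k=12$. Pad it to $p$ elements by adding, for each extra element $e$, the submodular term $\one[|A\cap\{e,o\}|=1]$. In a minimizer, the extra elements have the same membership as $o$, so Lemma \ref{lem:block} remains valid.

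Fix a distribution on $\calY$ and a distribution on $\calN$. Given an input $R$, choose $i\in[12]$ uniformly and put $R$ in copy $i$. Fill the other copies independently from the distribution on $\calN$. Run the assumed algorithm, taking an arbitrary answer if it gives none. Accept if the named element lies in $E_i$. Accept also if the answer is ``inactive'' and $i\le6$, or ``active'' and $i>6$. This is a $(Q,T)$-algorithm for the input $R$.

For $R\in\calY$, every correct answer leads to acceptance by Lemma \ref{lem:block}. So the test accepts with probability at least $2/3$. If $R$ is drawn from the distribution on $\calN$, then the block function is independent of $i$. So the test accepts with probability at most $1/2+1/12$. The difference is at least $1/12$.

Now consider the finite game in which one player chooses a deterministic $(Q,T)$-decision tree and the other chooses a pair in $\calY\times\calN$. The payoff is the difference of the two acceptance indicators. Its expectation depends only on the two marginal distributions of the pair, so the game has value at least $1/12$. By the minimax theorem, there is a single randomized test whose acceptance probability on every member of $\calY$ exceeds that on every member of $\calN$ by at least $1/12$. Repeating it $O(\log(1/\epsilon))$ times in parallel decides between the classes with error at most $\epsilon$.

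The inputs $R_{\lambda^*}\in\calY$ and $R'\in\calN$ differ only at $X$. Hence, on $R_{\lambda^*}$, the repeated test queries $X$ with probability at least $1-2\epsilon$.

(i) Evaluate $F(\emptyset)$ and $F([n])$. By Lemma \ref{lem:threshold}, if $X\notin\{\emptyset,[n]\}$, a binary search over the admissible values finds $\lambda^*$ with $O(\ell)$ correct tests. Run the test once more at the value found, and return the best set at which $F$ was evaluated. Taking $\epsilon$ to be a small constant multiple of $1/\ell$ gives success probability at least $2/3$ with $O(Q\,\ell\log\ell)$ queries.

(ii) Let $n=\lfloor(p-1)/12\rfloor$, and consider an integer-valued $F$ with minimum $0$. Then $\lambda^*=2|X|(2n-|X|)+1$ has at most $n$ possible values. Run the test for all of them in parallel with $\epsilon=2^{-n}$, stopping any run that meets a value outside $[-\bar M,\bar M]$. Evaluate $\emptyset$ and $[n]$ in the first round, and return the best set seen. This minimizes $F$ with probability at least $1-2^{1-n}$ in $T$ rounds. It uses $O(n^2Q)=n^{O(1)}$ queries, regardless of $M$. Apply it to the family of Theorem \ref{thm:cgjs}, multiplied by a common denominator. We obtain $T=\Omega(n/\log n)=\Omega(p/\log p)$. \qed

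\end{document}
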